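\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{main}{Main result}
\newcommand{\mG}{\mathcal G}
\newcommand{\mL}{\mathcal L}
\newcommand{\tc}{\tau_{\rm cr}}
\newcommand{\bk}{\mathbf k}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}

\title{Dynamical quantum phase transitions of the XX chain\\ at finite density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Loschmidt echo of the XX ring prepared in a state of alternating up and down domains, at times proportional to the length $n\ge2$ of the shortest domain. We derive an exact Fredholm determinant for the amplitude and prove three results. 1) For any number of domains, the echo is Gaussian, with an explicit error bound, up to $t=\tc n$, where $\tc\approx0.33137$. 2) For a fixed number of domains with convergent length ratios, the dynamical free energy converges in mean on an interval that extends slightly beyond $\tc$. It has a singularity $h^2/\ln h$ in $h=t/n-\tc$, with amplitude proportional to the number of asymptotically shortest domains. 3) For one block of $N$ flipped spins on $L$ sites, the first transition occurs at $t=\tc\min(N,L-N)$ at every density. Its amplitude doubles at half filling, and close to half filling a second transition follows. This corrects a prediction of P\'erez-Garc\'ia, Santilli and Tierz. Late times are not treated.
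\end{abstract}

\tableofcontents

\section{Introduction}

After a quantum quench, the rate at which a large system forgets its initial state can depend non-analytically on time. This is called a dynamical quantum phase transition (DQPT) \cite{HPK}. Establishing one is difficult even for free fermions, unless the return amplitude factorizes over momenta. The amplitude is a sum of terms of fluctuating phase, and one has to show that the terms believed to dominate do not cancel.

Domain wall states of the XX chain are a natural test case. A single wall on the infinite chain has an exactly Gaussian echo \cite{Viti}, whereas a block of $N$ flipped spins has an algebraically decaying one \cite{KLM}. P\'erez-Garc\'ia, Santilli and Tierz \cite{PST} found that the two regimes are separated by a DQPT at $t=\tc N$. Assuming that a complex saddle point of the Gross--Witten--Wadia model dominates, they argued that the transition is of third order and that it persists on a ring of $L>1.2N$ sites. For one block on the infinite chain, Bezzaz, Gangardt, Krapivsky, Luck, Mallick and Prolhac \cite{Bezzaz} have since described the saddle point at all times and found that the singularity is logarithmic.

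Here we determine the first transition on the ring, at every density and for any fixed number of domains, without a saddle point assumption. The critical time is set by the shortest domain, whatever its orientation. The strength of the singularity counts the domains of that length.

\section{Main results}

We consider the isotropic XY (or XX) Hamiltonian with periodic boundary conditions,
\[
H=-\sum_{l=0}^{L-1}\left(\sigma^-_l\sigma^+_{l+1}+\sigma^+_l\sigma^-_{l+1}\right),
\]
and an initial state with $2p$ domains,
\[
|\psi\rangle=|\downarrow^{N_1}\uparrow^{N_2}\cdots\downarrow^{N_{2p-1}}\uparrow^{N_{2p}}\rangle,\qquad L=\sum_jN_j,\qquad n=\min_jN_j\ge2 .
\]
The infinite chain is included as the limit $N_{2p}\to\infty$ at fixed $t$. The Loschmidt amplitude, the echo and the dynamical free energy are
\[
\mG(t)=\langle\psi|e^{-itH}|\psi\rangle,\qquad \mL(t)=|\mG(t)|^2,\qquad f_n(\tau)=-\frac{1}{2n^2}\ln\mL(t),\qquad t=n\tau .
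\]
Put
\[
\xi(\tau)=\frac{1+\sqrt{1+4\tau^2}}{2\tau},\qquad \varphi(\tau)=\sqrt{1+4\tau^2}-\ln\xi(\tau).
\]
Then $\varphi'(\tau)=\sqrt{4+\tau^{-2}}$, and the unique positive zero of $\varphi$ is the constant $\tc\approx0.33137$ of \cite{PST}. We write $\lambda=\varphi'(\tc)\approx3.62$ and $\xi_*=\xi(\tc)\approx3.32$.

\begin{mdframed}
\begin{main}\label{main1}
For every $p$, all lengths $N_j\ge2$ and $0<\tau\le\tc$, the amplitude does not vanish and
\[
\left|\ln\mG(t)+pt^2\right|\le p\,e^{2n\varphi(\tau)} .
\]
Replacing $N_{2p}$ by $\infty$ changes $\ln\mG(t)$ by at most $p\,e^{2n\varphi(\tau)}\xi(\tau)^{n-N_{2p}}$.
\end{main}

\begin{main}\label{main2}
For every $p$ there is $\delta>0$ with the following property. Let $n\to\infty$ with $N_j/n\to a_j\in[1,\infty]$, and let $m$ be the number of indices with $a_j=1$. Then $f_n$ converges in $L^q(0,\tc+\delta)$, for every $q<\infty$, to the function $f$ given by the finite-dimensional variational formula \eqref{eq:f}. This function equals $p\tau^2$ for $\tau\le\tc$ and is analytic on some interval $(\tc,\tc+\delta')$. As $h=\tau-\tc\downarrow0$,
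\begin{equation}\label{eq:sing}
f(\tau)=p\tau^2-m\lambda^2\frac{h^2}{\ln(1/h)}\,(1+o(1)).
\end{equation}
The second derivative is continuous at $\tc$, while $f'''(\tau)\sim-2m\lambda^2/(h\ln^2h)$.
\end{main}

\begin{main}\label{main3}
Take one block of $N$ flipped spins and let $N\to\infty$ with $L/N\to\ell\in(1,\infty]$. The first DQPT occurs at
\[
t/N=\min(1,\ell-1)\,\tc .
\]
It has $m=1$ for $\ell\neq2$ and $m=2$ for $\ell=2$. If $\ell\ne2$ is sufficiently close to $2$, the limiting free energy has a second non-analytic point, at $t/N=\max(1,\ell-1)\tc+o(|\ell-2|)$.
\end{main}
\end{mdframed}

No parity condition is imposed in these statements. The constants $\delta$ and $\delta'$ are not explicit, and $\delta'$ depends on the $a_j$.

\subsection{Relation with earlier works}

Main result \ref{main3} corrects the finite-density statement of \cite{PST}: for every $\ell<2$, including $1.2<\ell<2$, the Gaussian phase ends before $t=\tc N$. This is as required by the spin flip symmetry $N\leftrightarrow L-N$. Moreover, the third derivative of $f$ diverges rather than jumps. The last sentence of Main result \ref{main1} is an explicit version of the finite-size estimate in \cite{PST}, valid for all $L\ge2N\ge4$ and at the critical time itself.

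For one block on the infinite chain, \eqref{eq:sing} was derived by a saddle point analysis in \cite[Eq.~(10)]{Bezzaz}, and we claim no priority for that case. As noted there, such logarithms are characteristic of the birth of a cut in a matrix model \cite{Eynard}. The related polynomials orthogonal with respect to an oscillatory weight on an interval have been analysed rigorously in \cite{Deano,CS,BCD}. These works do not cover finite density, where the matrix model is discrete, or several blocks, where the amplitude is not a Toeplitz determinant.

\subsection{The role of parity}

Convergence in mean cannot be replaced by uniform convergence in general, because the echo may vanish. Its first zero is the quantum speed limit $t^{\rm QSL}$. For one block of odd length on the infinite chain, it was argued in \cite{PST} that $t^{\rm QSL}/N\to\tc$. On the ring, the relevant parity is that of the shortest domain.

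\begin{mdframed}
\begin{main}\label{main4}
In (i) and (ii), take a sequence as in Main result \ref{main2}, with $m=1$.
\begin{itemize}
\item[(i)] If $n$ is even, there is $\delta'>0$ such that $f_n\to f$ uniformly on $[0,\tc+\delta']$. In particular, the echo has no zeros there for large $n$.
\item[(ii)] If $n$ is odd and $L$ is even or infinite, then
\[
t^{\rm QSL}=\tc n+\frac1{2\lambda}\ln\left(2\pi\tc\lambda^3n\right)+o(1).
\]
\item[(iii)] For one block with $L=2N$ and $N$ even, $\mG(t)\ge e^{-t^2}$ for all real $t$.
\end{itemize}
\end{main}
\end{mdframed}

\section{Techniques and outline of the proofs}

The starting point is the identity $\mG(t)=e^{-pt^2}\det(1+K)$ of Section \ref{sec:setup}. For one block on the infinite chain it is a form of the Geronimo--Case--Borodin--Okounkov formula \cite{GC,BO}. A different Fredholm determinant for discrete Toeplitz determinants, used in \cite{PST}, is due to Baik and Liu \cite{BL}. Our kernel $K$ is small up to the critical time, which gives Main result \ref{main1}.

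Beyond the critical time we write the Fredholm series as a Coulomb gas with two species of particles per domain. A holomorphic change of variables turns each term into a GUE average that is close to $1$. The method of changing variables is due to Shcherbina \cite{Shch} for real potentials. Guionnet, Kozlowski and Little \cite{GKL} bound complex partition functions from below by a related reduction to a quadratic form in the fluctuations. We need a version for several interacting species that is uniform in the particle numbers, and we prove it in Section \ref{sec:PT}.

What remains is a sum over particle numbers, like the sums over filling fractions in \cite{BDE}, but with phases. We show that every time interval of a fixed length contains an instant at which one term outweighs all the others together. Analyticity then controls the cancellations in between. Sections \ref{sec:density} and \ref{sec:parity} deduce Main results \ref{main3} and \ref{main4}.

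\part*{Detailed statements and proofs}
\addcontentsline{toc}{part}{Detailed statements and proofs}

\section{Setup: the amplitude as a Fredholm determinant}\label{sec:setup}

\subsection{The identity}

A \emph{species} is a pair $\alpha=(j,\pm)$ with $j\in\mathbb Z_{2p}$. Fix $t\in\mathbb C\setminus\{0\}$ and $\xi>1$. Let $\Lambda$ be the line $u=e^{-i\arg t}(\xi+iy)$, oriented by increasing $y\in\mathbb R$. Each species $(j,\pm)$ carries a copy of $\Lambda$ with the finite complex measure
\[
\dd\mu_j(u)=u^{-N_j}e^{t(u+1/u)}\frac{\dd u}{2\pi i}.
\]
Choose numbers $\omega_\alpha$ of modulus one with $\omega_{j,+}\omega_{j,-}=(-1)^{N_j+1}$ and $\prod_j\omega_{j,+}=-i^L$. On the disjoint union of the $4p$ lines, define the kernel
\[
K_{(j,\pm),(j,\mp)}(u,v)=\frac{\omega_{j,\pm}}{1+uv},\qquad
K_{(j,\pm),(j\mp1,\pm)}(u,v)=\frac{\omega_{j,\pm}}{u+v},
\]
all other blocks being zero. The kernel is bounded, so its Fredholm series $\det(1+K)$ converges by Hadamard's inequality.

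\begin{thm}\label{thm:fred}
$\mG(t)=e^{-pt^2}\det(1+K)$. For $N_{2p}=\infty$ the same holds with $\mu_{2p}=0$.
\end{thm}

\begin{proof}
\emph{Step 1. Banded approximation.} Let $N$ be the number of down spins, $P_j$ the projection on the sites of domain $j$, and $P=P_1+P_3+\cdots$. By the Jordan--Wigner transformation, $\mG$ is the determinant of $Pe^{it(U+U^{-1})}P$ on the range of $P$, where $U$ is the shift with $U^L=(-1)^{N-1}$. Setting $z=iU$ identifies the one-particle space with $\mathbb C[z]/(z^L-\omega)$, where $\omega=i^L(-1)^{N-1}$ and site $l$ corresponds to $z^l$. The evolution becomes multiplication by $e^{t(z-1/z)}$.

Let $x_1,\dots,x_M$ be distinct positive multiples of $t$ with sum $t/2$, such that $\max_a|x_a|\to0$ as $M\to\infty$. With $e_j=(-1)^j$, put
\[
A(z)=\prod_a(1+x_az),\qquad \phi_j(z)=A(-e_jz)A(e_j/z),\qquad D=\det\Big(\sum_j\phi_jP_j\Big).
\]
We have $\phi_j\to e^{-e_jt(z-1/z)/2}$, and $z-1/z$ is traceless. Hence $D\to\mG(t)$. The zeros of $\phi_j$ form the sets $B_j=\{e_j/x_a\}$ and $S_j=\{-e_jx_a\}$. Below, $\doteq$ means equality up to a non-zero factor independent of the $x_a$.

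\emph{Step 2. Transfer matrices.} Let $\mathcal P$ be the span of $z^{-M},\dots,z^{M-1}$, and let $T_j$ be multiplication by $z$ modulo $\phi_j$ on $\mathcal P$. We use the Floquet identity (cf.\ \cite{Mol})
\begin{equation}\label{eq:floquet}
D\doteq(x_1\cdots x_M)^L\det\big(\omega-T_1^{N_1}\cdots T_{2p}^{N_{2p}}\big).
\end{equation}
To prove it, let $j(l)$ be the domain of site $l$, and consider the square linear map
\[
(\psi_l,b_l)_{0\le l<L}\longmapsto\big(z\psi_{l+1}-\psi_l-b_l\phi_{j(l)}\big)_{0\le l<L},\qquad \psi_l\in\mathcal P,\quad b_l\in\mathbb C,\quad \psi_L=\psi_0/\omega .
\]
Eliminating the $b_l$ by means of the coefficients of $z^M$ shows that its determinant is $\doteq$ the right side of \eqref{eq:floquet}. Alternatively, eliminate the $\psi_l$ by means of the coefficients of all non-zero powers of $z$. This is an invertible triangular system whose matrix does not involve the $x_a$. Since $\sum_lz^l(z\psi_{l+1}-\psi_l)=(z^L-\omega)\psi_L$, the Schur complement is $-\sum_j\phi_jP_j$. This proves \eqref{eq:floquet}.

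\emph{Step 3. Interpolation.} Put $\theta_j=e_j^{N_j}/\omega_{j,+}$, so that $\prod_j\theta_j=1/\omega$. The last determinant in \eqref{eq:floquet} is $\doteq$ that of the cyclic map $(\psi_j)\mapsto(\psi_j-\theta_jT_j^{N_j}\psi_{j+1})$ on $\mathcal P^{2p}$.

As coordinates on the $j$th component of the target, take its values on $B_j\cup S_j$, where $T_j$ acts as multiplication by $z$. Divide the rows with $z\in B_j$ by $-\theta_jz^{N_j}$. This cancels the factor $(x_1\cdots x_M)^L$. As coordinates on $\psi_j$ in the source, take its values on $B_{j-1}\cup S_j$. The ratio of the Vandermonde determinants of these coordinates is $\doteq$
\[
\Pi=\prod_{a,b}\left(\frac{1-x_ax_b}{1+x_ax_b}\right)^{2p},
\]
which tends to $e^{-pt^2}$.

The set $B_{j-1}\cup S_j$ consists of the zeros of $\pi_j(z)=A(e_jz)A(e_j/z)$. Thus $\psi_j(z)=\pi_j(z)\sum_wy_j(w)/(z-w)$, where $w$ runs over these zeros and $y_j(w)=\psi_j(w)/\pi_j'(w)$. Put $g_j=\theta_jz^{N_j}\pi_{j+1}/\pi_j$. After a diagonal conjugation, the rows are
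\begin{align*}
&y_{j+1}(z)-\Res_z(1/g_j)\sum_{w\in B_{j-1}\cup S_j}\frac{y_j(w)}{z-w},&&z\in B_j,\\
&y_j(z)-\Res_z(g_j)\sum_{w\in B_j\cup S_{j+1}}\frac{y_{j+1}(w)}{z-w},&&z\in S_j .
\end{align*}
For $u\in\{1/x_a\}$, label the point $e_ju\in B_j$ by $((j,+),u)$ and the point $-e_j/u\in S_j$ by $((j,-),u)$. Let
\[
E(u)=\frac{A(u)A(1/u)}{A(-u)A(-1/u)},\qquad \varrho_j(u)=-\Res_u\big(u^{-N_j}E\big).
\]
As functions of $u$, we have $1/g_j(e_ju)=\omega_{j,+}u^{-N_j}E(u)$ and $g_j(-e_j/u)=-\omega_{j,-}u^{-N_j}E(u)$. The coefficients in front of the two sums are therefore $e_j\omega_{j,+}\varrho_j(u)$ and $-e_j\omega_{j,-}u^{-2}\varrho_j(u)$. Conjugating by the factor $u$ on the minus species turns the matrix into $1+\varrho K$. Hence $D\doteq\Pi\det(1+\varrho K)$. If all $x_a$ are scaled to zero, both sides tend to $1$, so they are equal.

\emph{Step 4. The limit.} For large $M$, the poles of $E$ in the half-plane beyond $\Lambda$ are exactly the $1/x_a$. The kernel is bounded and holomorphic there, and $N_j\ge2$. So each sum against $\varrho_j$ in the Fredholm series equals the integral against $u^{-N_j}E(u)\,\dd u/2\pi i$ over $\Lambda$. On $\Lambda$ we have $|1+x_au|/|1-x_au|\le(1+|x_a|\xi)/(1-|x_a|\xi)$. Thus $E$ is uniformly bounded on $\Lambda$, and it tends to $e^{t(u+1/u)}$. Dominated convergence and Hadamard's inequality give the identity. Finally, the total variation $\|\mu_{2p}\|$ tends to zero as $N_{2p}\to\infty$.
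\end{proof}

As a check, for $p=1$ and $N_1=N_2=2$ one has $\mG=1-\frac12\sin^2(\sqrt2t)$, and both $e^{t^2}\mG$ and $\det(1+K)$ begin with $1+t^4/6$.

\subsection{The Gaussian phase}

\begin{proof}[Proof of Main result \ref{main1}]
Take $\xi=\xi(\tau)\ge\xi_*$. Since $\tau(\xi+1/\xi)-\ln\xi=\varphi(\tau)$,
\[
\|\mu_j\|\le\frac{e^{t(\xi+1/\xi)}}{2\pi\,\xi^{N_j-2}}\int_{\mathbb R}\frac{\dd y}{\xi^2+y^2}=\frac\xi2\,e^{n\varphi}\xi^{n-N_j}.
\]
On $\Lambda$ we have $|u+v|\ge2\xi$ and $|1+uv|=|u||v+1/u|\ge\xi^2\ge2\xi$. The trace $\tr K^k$ is a sum over at most $4p\cdot2^k$ closed paths of species, and each path contributes at most $(e^{n\varphi}/4)^k$. Also $\tr K=0$ and $\varphi\le0$. The series $\ln\det(1+K)=\sum_k(-1)^{k-1}\tr K^k/k$ therefore converges, with modulus at most
\[
4p\,e^{2n\varphi}\sum_{k\ge2}\frac{2^{-k}}k\le p\,e^{2n\varphi}.
\]
Setting $\mu_{2p}=0$ removes the paths that visit domain $2p$. Each of these carries an extra factor $\xi^{n-N_{2p}}$.
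\end{proof}

\subsection{The Coulomb gas}

Group the terms of the Fredholm series by the numbers $\bk=(k_\alpha)$ of points of each species, and put $|\bk|=\sum_\alpha k_\alpha$. The matrix $[K]$ splits into one block for each wall. The wall between domains $j$ and $j+1$ has rows of species $(j+1,+),(j,-)$ and columns of species $(j+1,-),(j,+)$. The determinant vanishes unless all blocks are square, that is, unless $k_{j,+}-k_{j,-}$ is independent of $j$. We call such $\bk$ \emph{admissible}. In particular, every \emph{symmetric} $\bk$, meaning $k_{j,+}=k_{j,-}$ for all $j$, is admissible.

Assign the vectors $\mathsf r=(u,1),(1,u)$ to the two row species and $\mathsf s=(v,1),(1,v)$ to the two column species. Up to the phases $\omega_\alpha$, the block has entries $1/(\mathsf r_a\cdot\mathsf s_b)$. By Cauchy's formula its determinant is
\[
\pm\prod_{a<b}\det(\mathsf r_a,\mathsf r_b)\det(\mathsf s_a,\mathsf s_b)\Big/\prod_{a,b}\mathsf r_a\cdot\mathsf s_b .
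\]
Multiplying over the walls gives
\begin{equation}\label{eq:gas}
e^{pt^2}\mG=\sum_{\bk}s_{\bk}Z_{\bk},\qquad
Z_{\bk}=\frac1{\prod_\alpha k_\alpha!}\int\prod_\alpha\Delta(u_\alpha)^2\prod_{\alpha<\beta}\prod_{a,b}R_{\alpha\beta}(u_{\alpha a},u_{\beta b})\prod_{\alpha,a}\dd\mu_\alpha(u_{\alpha a}).
\end{equation}
Here $\Delta$ is the Vandermonde determinant and $\mu_{(j,\pm)}=\mu_j$. We have $|s_{\bk}|=1$ for admissible $\bk$ and $s_{\bk}=0$ otherwise. The interaction $R_{\alpha\beta}(u,v)$ is as follows.
\begin{itemize}
\item For the two species of one domain it is $(1+uv)^{-2}$.
\item For adjacent domains it is $(u+v)^{-1}$ if the signs agree and $uv-1$ if they differ. When $p=1$ these factors are squared, because the two domains share two walls.
\item In all other cases it is $1$.
\end{itemize}

\section{The dynamical quantum phase transition}\label{sec:PT}

\subsubsection*{Conventions}

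Fix $p$. We choose small positive constants $\eta$, $\varepsilon$, $\delta$ in this order, each sufficiently small in terms of $p$ and the preceding ones, and then take $n$ large. Constants $C$ and $O(\cdot)$ depend only on $p$. Constants $c>0$ may also depend on $\eta$ and $\varepsilon$.

Until we pass to the limit, $a_\alpha=a_j$ denotes $N_j/n$ itself. We call each domain, with its two species, either \emph{short} or \emph{long}, in such a way that
\[
a_j\le1+2\eta\ \text{ for short domains},\qquad a_j\ge1+\eta\ \text{ for long domains}.
\]
The two ranges overlap, so the classification can be kept fixed along the tail of a convergent sequence.

We allow complex $\tau$ with $|\tau-\tc|\le2\delta$, and take $\xi=\xi_*$ in the definition of $\Lambda$. Then $\dd\mu_\alpha=e^{nV_\alpha}\dd u/2\pi i$, where
\[
V_\alpha(u)=\tau(u+1/u)-a_\alpha\ln u .
\]
Since $\tc(\xi_*+1/\xi_*)=\ln\xi_*$,
\begin{equation}\label{eq:ReV}
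\Re V_\alpha(u)\le8\delta-\ln(|u|/\xi_*)-(a_\alpha-1)\ln|u|,\qquad u\in\Lambda .
\end{equation}
For a short species, $V_\alpha$ has the non-degenerate critical point $\xi_\alpha=\xi(\tau/a_\alpha)$, with critical value $\varphi_\alpha=a_\alpha\varphi(\tau/a_\alpha)$. For real $\tau$ we have $\varphi_\alpha\le\varphi(\tau)$.

\subsection{A change of variables}

Let $V_*$ be the potential at $\tau=\tc$, $a_\alpha=1$. Near $y=0$, define the holomorphic function $\zeta_*$ by
\[
V_*(\zeta_*(y))=-y^2/2,\qquad \zeta_*(0)=\xi_*,\qquad \zeta_*'(0)/i>0 .
\]
Fix a small absolute constant $r>0$, and let $\mathcal H$ be the Banach space of bounded holomorphic functions on $|y|<3r$. For functions $\zeta_\alpha\in\mathcal H$ close to $\zeta_*$, one for each short species, set
\[
Q_{\alpha\alpha}(y,y')=\ln\frac{\zeta_\alpha(y)-\zeta_\alpha(y')}{i(y-y')},\qquad
Q_{\alpha\beta}(y,y')=\tfrac12\ln R_{\alpha\beta}\big(\zeta_\alpha(y),\zeta_\beta(y')\big)\quad(\alpha\ne\beta).
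\]
On $|y|<3r$, $|y'|<2r$, the difference quotient of any $g\in\mathcal H$ is bounded by $2\|g\|/r$, by the maximum principle in $y$. So on this set the arguments of the logarithms are close to positive constants. The $Q_{\alpha\beta}$ are therefore bounded and depend holomorphically on $\zeta$. For a family of measures $\nu=(\nu_\alpha)$, write $Q(\nu,\nu)=\sum_{\alpha,\beta}\iint Q_{\alpha\beta}\,\dd\nu_\alpha\dd\nu_\beta$.

Let $\dd\sigma_x=\frac1{2\pi}\sqrt{(4x-y^2)_+}\,\dd y$ be the semicircle measure of mass $x$. Its odd moments vanish, and its moment of order $2d$ is $\frac1{d+1}\binom{2d}dx^{d+1}$. Hence, for $g$ bounded and holomorphic on $|y|<2r$, the integral $\int g\,\dd\sigma_x$ extends holomorphically to $|x|<r^2$.

\begin{lem}\label{lem:ift}
For $(\kappa,\tau,a)$ near $(0,\tc,(1,\dots,1))$, there are unique $\zeta_\alpha\in\mathcal H$ near $\zeta_*$ and $\chi_\alpha\in\mathbb C$ near $0$ such that
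\begin{equation}\label{eq:transport}
V_\alpha(\zeta_\alpha(y))+\frac{y^2}2+2\sum_\beta\int Q_{\alpha\beta}(y,y')\,\dd\sigma_{\kappa_\beta}(y')=\chi_\alpha
\end{equation}
for all short $\alpha$. They depend holomorphically on $(\kappa,\tau,a)$.
\end{lem}

\begin{proof}
At the base point, the derivative of the equation in $(\zeta_\alpha,\chi_\alpha)$ is $(g,\chi)\mapsto-yg/\zeta_*'-\chi$, and the species decouple. This map is an isomorphism $\mathcal H\oplus\mathbb C\to\mathcal H$. The holomorphic implicit function theorem applies.
\end{proof}

With $\sigma=(\sigma_{\kappa_\alpha})$, define the holomorphic function
\[
\Phi(\kappa,\tau)=\sum_\alpha\int\Big(V_\alpha(\zeta_\alpha(y))+\frac{y^2}2\Big)\dd\sigma_{\kappa_\alpha}(y)+Q(\sigma,\sigma),
\]
leaving its dependence on $a$ implicit. Uniqueness in Lemma \ref{lem:ift} has three consequences. First, $\Phi$ is real for real arguments, because \eqref{eq:transport} is then invariant under $\zeta(y)\mapsto\overline{\zeta(-\bar y)}$, $\chi\mapsto\bar\chi$. Second, $\Phi$ is invariant under the simultaneous exchange of all plus and minus species. Third, a species with $\kappa_\alpha=0$ may be deleted.

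We have $\zeta_\alpha(0)=\xi_\alpha+O(|\kappa|)$. So the first integrand equals $\varphi_\alpha+O(|\kappa|^2)$ at $y=0$, and its derivatives are $O(|\kappa|)$ by \eqref{eq:transport}. It follows that
\begin{equation}\label{eq:Phi}
\Phi=\sum_\alpha\kappa_\alpha\varphi_\alpha-\frac12\sum_\alpha\kappa_\alpha^2\ln V_\alpha''(\xi_\alpha)+\sum_{\alpha<\beta}\kappa_\alpha\kappa_\beta\ln R_{\alpha\beta}(\xi_\alpha,\xi_\beta)+O(|\kappa|^3).
\end{equation}

\subsection{Terms with few particles}

Let $\mathcal B$ be the set of $\bk$ supported on the short species with $|\bk|\le\varepsilon n$. For $\bk\in\mathcal B$, put
\[
W_{\bk}(t)=e^{n^2\Phi(\bk/n,\,t/n)}\prod_\alpha\Gamma_{k_\alpha},
\]
where $\Gamma_k$ is the GUE partition function
\[
\Gamma_k=\frac1{k!}\int_{\mathbb R^k}\Delta(y)^2\prod_ae^{-ny_a^2/2}\frac{\dd y_a}{2\pi}=\prod_{d=0}^{k-1}\frac{d!}{\sqrt{2\pi n}\;n^d}.
\]

\begin{prop}\label{prop:terms}
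For $\bk\in\mathcal B$,
\[
Z_{\bk}=(-1)^{\sum_\alpha\binom{k_\alpha}2}\,W_{\bk}\,\big(1+O(|\bk|/n)\big).
\]
If $|\bk|\le\varepsilon n$ and the restriction $\bk'$ of $\bk$ to the short species differs from $\bk$, then $|Z_{\bk}|\le|W_{\bk'}|\,e^{-cn(|\bk|-|\bk'|)}$.
\end{prop}

\begin{proof}
We treat both cases together, using Lemma \ref{lem:ift} with $\kappa=\bk'/n$.

\emph{Step 1. Contours.} For each short species, join the two points $\zeta_\alpha(\pm r)$ to the nearest points of $\Lambda$ by segments. Deform $\Lambda$ so that it runs along these segments and along the arc $\zeta_\alpha([-r,r])$. The deformation takes place near $\xi_*$ and meets no singularity. Call the arc \emph{inner} and the rest of the contour \emph{outer}. For a long species, all of $\Lambda$ is outer.

At the base point the segments have length $O(r^2)$, so $V_*=-r^2/2+O(r^3)$ on them. By continuity and \eqref{eq:ReV}, there is an absolute constant $c_0>0$ such that $\Re V_\alpha\le-c_0\ln|u|$ on the outer contour of a short species. For a long species, $\Re V_\alpha\le-\frac\eta2\ln|u|$.

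On all contours $|u|\ge3$, and on the inner arcs $|u|\le4$. Every pair factor in \eqref{eq:gas} has modulus at most $|uv|^3$. The factors that involve an outer point are thus bounded by the product of $|u|^{9\varepsilon n}$ over the outer points. After integration, each outer point contributes at most $e^{-c_0n/2}$ if it is short and $e^{-\eta n/4}$ if it is long.

\emph{Step 2. The inner integral.} Suppose that $l_\alpha$ points of species $\alpha$ are inner. Substitute $u=\zeta_\alpha(y)$ and put $\nu_\alpha=\sum_a\delta_{y_{\alpha a}}-n\sigma_{\kappa_\alpha}$. The Jacobians $\zeta_\alpha'(y)/i$ supply the diagonal terms of $Q_{\alpha\alpha}$. By \eqref{eq:transport}, the part of the integrand that involves only inner points is exactly
\begin{equation}\label{eq:inner}
\exp\Big[n^2\Phi-n\sum_\alpha\chi_\alpha(k_\alpha-l_\alpha)+Q(\nu,\nu)\Big]\prod_\alpha(-1)^{\binom{l_\alpha}2}\Delta(y_\alpha)^2\prod_ae^{-ny_{\alpha a}^2/2}\frac{\dd y_{\alpha a}}{2\pi}.
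\end{equation}

\emph{Step 3. No short point is outer.} Let $\mathbb E$ denote the average over independent Hermitian matrices $Y_\alpha$ of sizes $k_\alpha$, with weights $e^{-n\tr Y_\alpha^2/2}$. Let $\mathcal I$ be the event that all their eigenvalues lie in $[-r,r]$. We use three known facts.
\begin{itemize}
\item $\mathbb P(\|Y_\alpha\|>x)\le Ce^{-nx^2/C}$ for $x\ge C\sqrt{\kappa_\alpha}$ \cite{Ver}.
\item For real $1$-Lipschitz $g$, $\mathbb P(|\tr g(Y_\alpha)-\mathbb E\tr g(Y_\alpha)|>x)\le2e^{-x^2/(C\kappa_\alpha)}$ \cite{AGZ}.
\item The mean spectral distribution function of the $k\times k$ GUE is uniformly within $C/k$ of the semicircle distribution function \cite{GT}.
\end{itemize}
The first and third facts give $|\mathbb E\nu_\alpha(g)|\le C\sqrt{\kappa_\alpha}$ after integration by parts. With the second, $\nu_\alpha(g)$ has sub-Gaussian norm at most $C\sqrt{\kappa_\alpha}$.

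Let $g_d(y)=y^d$ on $[-r,r]$, extended continuously by constants. Its Lipschitz constant is $dr^{d-1}$. Therefore
\[
X=\sum_\alpha\sum_{d\ge1}(2r)^{-d}|\nu_\alpha(g_d)|
\]
has sub-Gaussian norm at most $C\sqrt{|\kappa|}$. The Taylor coefficients of $Q_{\alpha\beta}$ of bidegree $(d,d')$ are bounded by $C(2r)^{-d-d'}$, and each $\nu_\alpha$ has mass zero. So $|Q(\nu,\nu)|\le CX^2$ on $\mathcal I$, and for small $\varepsilon$
\begin{equation}\label{eq:fluct}
\mathbb E\big|1_{\mathcal I}\,e^{Q(\nu,\nu)}-1\big|\le\mathbb E\big(e^{CX^2}-1\big)+\mathbb P(\mathcal I^c)=O(|\kappa|).
\end{equation}
Hence the integral of \eqref{eq:inner}, divided by $\prod_\alpha k_\alpha!$, equals $(-1)^{\sum\binom{k_\alpha}2}W_{\bk'}(1+O(|\kappa|))$. The corresponding integral of its modulus is at most $2|W_{\bk'}|$.

\emph{Step 4. There are $J\ge1$ short outer points.} The measures $n(\sigma_{k_\alpha/n}-\sigma_{l_\alpha/n})$ are positive and have total mass $J$. Centring $\nu_\alpha$ at $n\sigma_{l_\alpha/n}$ therefore changes $Q(\nu,\nu)$ by at most $CJ\varepsilon n$. After this change, \eqref{eq:fluct} applies with matrices of sizes $l_\alpha$.

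Moreover $|\chi_\alpha|\le C(\eta+\varepsilon+\delta)$, and $\Gamma_d/\Gamma_{d+1}\le\sqrt{2\pi n}\,e^{n\varepsilon\ln(e/\varepsilon)}$ for $d<\varepsilon n$. So the integral of the modulus of \eqref{eq:inner}, divided by $\prod_\alpha l_\alpha!$, is at most $|W_{\bk'}|e^{c_0nJ/4}$. By Step 1, the short outer points contribute $e^{-c_0nJ/2}$. The sum over all $(l_\alpha)$ with $J\ge1$ is thus $O(e^{-c_0n/4})|W_{\bk'}|$. Including the factor $e^{-\eta n/4}$ for each long point proves both statements.
\end{proof}

\subsection{Terms with many particles}

\begin{lem}\label{lem:tail}
$\sum_{|\bk|>\varepsilon n}|s_{\bk}Z_{\bk}|\le e^{-cn^2}$.
\end{lem}

\begin{proof}
Return to the $k\times k$ determinant $\det[K]$ on the undeformed lines. Call $u\in\Lambda$ \emph{near} if $|u-\xi_*|\le1/10$, and \emph{far} otherwise. By \eqref{eq:ReV}, the near part of $|\mu_\alpha|$ has mass at most $e^{8\delta n}$ and the far part has mass at most $e^{8\delta n-cn}$. The entries of $K$ are bounded by $1$, so $|\det[K]|\le k^{k/2}$.

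Suppose that some species has $l$ near points. Its rows are the values at these points of a single vector function, whose entries are holomorphic and bounded by $1$ on $|u-\xi_*|\le1$. Replace these rows by divided differences. This extracts a Vandermonde factor of modulus at most $5^{-l(l-1)/2}$, and the divided difference of order $d$ is bounded by $(10/9)^{d+1}$. Hence $|\det[K]|\le k^{k/2}\,2^{2l-l^2}$.

In any configuration, either at least $k/2$ points are far, or $l\ge k/(8p)$ for some species. It follows that
\[
\sum_{|\bk|=k}|s_{\bk}Z_{\bk}|\le C^ke^{8\delta nk}\big(e^{-cnk}+e^{-ck^2}\big).
\]
Sum this over $k>\varepsilon n$, with $\delta$ small in terms of $\varepsilon$.
\end{proof}

Insert Proposition \ref{prop:terms} and Lemma \ref{lem:tail} in \eqref{eq:gas}, and absorb the tail in the term $W_0=1$. The result is
\begin{equation}\label{eq:sum}
e^{pt^2}\mG(t)=\sum_{\bk\in\mathcal B}\tilde s_{\bk}(t)W_{\bk}(t),\qquad
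\tilde s_{\bk}=(-1)^{\sum\binom{k_\alpha}2}s_{\bk}\big(1+O(|\bk|/n)\big)+O(e^{-cn}).
\end{equation}
In particular $|\tilde s_{\bk}|\le2$ for all $\bk$, and $|\tilde s_{\bk}|\ge1/2$ for symmetric $\bk$.

\subsection{The dynamical free energy}

\subsubsection*{Statement of the result}

For real $\tau$, on the simplex $\kappa_\alpha\ge0$, $|\kappa|=\sum_\alpha\kappa_\alpha\le\varepsilon$, define
\[
\Psi(\kappa,\tau)=\Phi(\kappa,\tau)+\sum_\alpha\Big(\tfrac12\kappa_\alpha^2\ln\kappa_\alpha-\tfrac34\kappa_\alpha^2\Big),\qquad \Omega(\tau)=\max_\kappa\Psi(\kappa,\tau).
\]

\begin{thm}\label{thm:free}
For $1\le q<\infty$, the norm of $f_n(\tau)-p\tau^2+\Omega(\tau)$ in $L^q(\tc,\tc+\delta)$ is at most $C_qn^{-2}\ln n$, uniformly in the lengths of the domains.
\end{thm}

The function $\Omega$ is jointly continuous in $\tau$ and $a$. So Theorem \ref{thm:free} and Main result \ref{main1} prove the convergence asserted in Main result \ref{main2}, with
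\begin{equation}\label{eq:f}
f(\tau)=\begin{cases}p\tau^2,&0\le\tau\le\tc,\\[2pt] p\tau^2-\max_\kappa\Psi(\kappa,\tau),&\tc\le\tau\le\tc+\delta,\end{cases}
\end{equation}
where $\Psi$ is taken at the limiting values of the $a_j$.

\subsubsection*{Step 1. The largest term}

The Hessian of $\Psi$ in $\kappa$ is $\operatorname{diag}(\ln\kappa_\alpha)+O(1)$, so $\Psi$ is strictly concave. By \eqref{eq:Phi},
\begin{equation}\label{eq:coercive}
\Psi(\kappa,\tau)\le\varphi(\tau)|\kappa|-|\kappa|^2 .
\end{equation}
Hence the maximizer satisfies $|\kappa|\le\max(\varphi,0)\le C\delta$, and the constraint $|\kappa|\le\varepsilon$ is inactive. The asymptotics of the Barnes function give $\ln\Gamma_k=\frac12k^2\ln(k/n)-\frac34k^2+O(\ln(k+2))$. So $\ln W_{\bk}=n^2\Psi(\bk/n,\tau)+O(\ln n)$.

At the maximizer, $\partial_\alpha\Psi=0$ whenever $\kappa_\alpha>0$, and $\nabla\Psi$ has modulus of continuity $O(x\ln(1/x))$. Rounding the coordinates down to multiples of $1/n$ gives
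\begin{equation}\label{eq:max}
\max_{\bk\in\mathcal B}\ln W_{\bk}(t)=n^2\Omega(\tau)+O(\ln n).
\end{equation}

\subsubsection*{Step 2. The competing terms}

Fix a real $t_0$ with $|t_0/n-\tc|\le\delta$. Let $\bk^0$ maximize $W_{\bk}(t_0)$ among symmetric $\bk\in\mathcal B$. Since $W_{\bk^0}(t_0)\ge1$, inequality \eqref{eq:coercive} gives $|\bk^0|\le\varepsilon n/2$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\ln\frac{W_{\bk^0+\mathbf d}(t)}{W_{\bk^0}(t)}=\sum_\alpha F_\alpha(d_\alpha,t)+O\Big(\sum_\alpha d_\alpha^2\Big),
\end{equation}
where
\[
F_\alpha(d,t)=d\,n\,\partial_\alpha\Phi(\bk^0/n,t/n)+\ln\big(\Gamma_{k^0_\alpha+d}/\Gamma_{k^0_\alpha}\big).
\]
Only $\mathbf d$ with $\bk^0+\mathbf d\in\mathcal B$ are considered. These functions have the following properties.
\begin{itemize}
\item[(a)] $F_{j,+}=F_{j,-}$, by symmetry. The maximality of $\bk^0$ then gives $F_\alpha(\pm1,t_0)\le C$.
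\item[(b)] The second difference of $F_\alpha$ in $d$ is $\ln((k^0_\alpha+d)/n)\le\ln\varepsilon$.
\item[(c)] $\partial_tF_\alpha=d\,\partial_\tau\partial_\alpha\Phi$, and $\partial_\tau\partial_\alpha\Phi$ is within $1/4$ of $\lambda$, by \eqref{eq:Phi}.
\end{itemize}
Consequently, for any fixed $\rho\ge1$ and all complex $t$ with $|t-t_0|\le4\rho$,
\begin{equation}\label{eq:ratio}
\left|\frac{W_{\bk^0+\mathbf d}(t)}{W_{\bk^0}(t)}\right|\le\prod_\alpha e^{C\rho d_\alpha^2}\,\varepsilon^{|d_\alpha|(|d_\alpha|-1)/2}.
\end{equation}
We shall choose $\rho$ in terms of $p$ alone. For small $\varepsilon$, the sum of \eqref{eq:ratio} over all $\mathbf d$ is then bounded by a constant, and the sum over those $\mathbf d$ with some $|d_\alpha|\ge2$ is at most $1/16$.

\subsubsection*{Step 3. An instant without cancellation}

Let $A_0$ be a large constant and put $\rho=8pA_0+1$. Consider real $t\in[t_0,t_0+\rho]$. By (c), the difference of any two of $F_\alpha(-1,t)$, $F_\alpha(0,t)$, $F_\alpha(1,t)$ is monotone, with slope of modulus at least $3$. The set of $t$ at which some such difference, for some $\alpha$, has modulus below $A_0$ therefore has measure at most $8pA_0$. Pick $t_1\in[t_0,t_0+\rho]$ outside this set.

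Let $d^1_\alpha$ maximize $F_\alpha(\cdot,t_1)$ over the allowed values in $\{-1,0,1\}$. By (a), $\bk^1=\bk^0+\mathbf d^1$ is symmetric. By \eqref{eq:taylor}, every other $\mathbf d$ with entries in $\{-1,0,1\}$ satisfies $W_{\bk^0+\mathbf d}(t_1)\le e^{C-A_0}W_{\bk^1}(t_1)$. Choose $A_0$ so that $3^{4p}e^{C-A_0}\le1/16$. Then $W_{\bk^0}(t_1)\le W_{\bk^1}(t_1)$, and \eqref{eq:sum} gives
\[
e^{pt_1^2}|\mG(t_1)|\ge\Big(\frac12-\frac2{16}-\frac2{16}\Big)W_{\bk^1}(t_1)\ge\frac14W_{\bk^0}(t_1).
\]

\subsubsection*{Step 4. The remaining times}

The function $\Theta=e^{pt^2}\mG/W_{\bk^0}$ is holomorphic and bounded by a constant on $|t-t_1|\le3\rho$, and $|\Theta(t_1)|\ge1/4$. By Jensen's formula it has a bounded number of zeros in $|t-t_1|<2\rho$. Divide by their Blaschke product on that disc. By Harnack's inequality, the logarithm of the modulus of the quotient is bounded on $|t-t_1|\le\rho$. Logarithmic singularities are in $L^q$, so
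\[
\int_{t_0}^{t_0+1}\big|\ln|\Theta(t)|\big|^q\,\dd t\le C_q .
\]
On the same interval, $\ln W_{\bk^0}(t)=n^2\Omega(\tau)+O(\ln n)$, by \eqref{eq:max} and \eqref{eq:ratio}. Summing over unit intervals in $t$ proves Theorem \ref{thm:free}. \qed

\subsection{Criticality}\label{sec:crit}

We now complete the proof of Main result \ref{main2}. Let the $a_j$ take their limiting values, let $h=\tau-\tc\downarrow0$, and let $\kappa(\tau)$ be the maximizer. By \eqref{eq:coercive}, $|\kappa|\le\varphi(\tau)\sim\lambda h$. The conditions for a maximum are
\begin{equation}\label{eq:kkt}
\partial_\alpha\Psi=\varphi_\alpha+\kappa_\alpha\ln\kappa_\alpha+O(|\kappa|)\le0,\qquad\text{with equality if }\kappa_\alpha>0 .
\end{equation}
If $a_\alpha>1$, then $\varphi_\alpha$ has a negative limit, so $\kappa_\alpha=0$ for small $h$.

The remaining $2m$ species have $\varphi_\alpha=\varphi(\tau)>0$, so $\kappa\ne0$. Equality in \eqref{eq:kkt} for the largest coordinate shows that $|\kappa|=o(h)$. Then \eqref{eq:kkt} forces all $2m$ coordinates to be positive, with $\kappa_\alpha\ln(1/\kappa_\alpha)\sim\lambda h$. Thus
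\[
\kappa_\alpha\sim\frac{\lambda h}{\ln(1/h)} .
\]
In these $2m$ variables the Hessian of $\Psi$ is $-\ln(1/h)(I+o(1))$, and $\partial_\tau\partial_\alpha\Phi\to\lambda$. By the implicit function theorem, $\kappa(\tau)$ and $\Omega(\tau)$ are analytic for small $h>0$, and $\kappa_\alpha'\sim\lambda/\ln(1/h)$.

Since $\Phi(0,\tau)=0$, its pure $\tau$-derivatives are $O(|\kappa|)$. Hence
\[
\Omega'=\partial_\tau\Phi\to0,\qquad
\Omega''=\partial_\tau^2\Phi+\sum_\alpha\kappa_\alpha'\,\partial_\tau\partial_\alpha\Phi\sim\frac{2m\lambda^2}{\ln(1/h)} .
\]
So $f''$ is continuous at $\tc$, and two integrations give \eqref{eq:sing}. Finally, by stationarity, $\Omega'''$ is the third derivative of $\Psi$ in the direction $(\kappa',1)$. Therefore
\[
\Omega'''=\sum_\alpha\frac{(\kappa'_\alpha)^3}{\kappa_\alpha}+O(1)\sim\frac{2m\lambda^2}{h\ln^2h}.
\]
This proves Main result \ref{main2}. \qed

\section{One block at finite density}\label{sec:density}

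We prove Main result \ref{main3}. Here $p=1$ and $n/N\to b=\min(1,\ell-1)$. The free energy normalized by $N$, as in \cite{PST}, therefore converges in mean to $b^2f(t/bN)$. Main result \ref{main2} places its first singularity at $t/N=b\tc$. Both domains have $a_j=1$ exactly when $\ell=2$.

\subsubsection*{The second transition}

Let $\ell\neq2$ be close to $2$. Up to exchanging the domains, $a_1=1$ and $a_2=a=\max(1,\ell-1)/b>1$, and both domains are short. Write $f^{(a)}$ for the function \eqref{eq:f}.

Let $\kappa^\infty(\tau)$ maximize $\Psi$ on the face $\kappa_{2,\pm}=0$. It does not depend on $a$, and it is the maximizer that defines $f^{(\infty)}$. By Subsection \ref{sec:crit}, $\kappa^\infty$ and $f^{(\infty)}$ are analytic on an interval $(\tc,\tc+\delta')$ independent of $a$. Moreover $\kappa^\infty=o(h)$ and $(\kappa^\infty)'=o(1)$. By concavity, $\kappa^\infty$ is the global maximizer if and only if
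\[
\Xi(\tau):=\partial_{(2,\pm)}\Phi(\kappa^\infty(\tau),\tau)=a\varphi(\tau/a)+O(|\kappa^\infty|)
\]
is non-positive. The two signs give the same function, by symmetry.

After shrinking $\delta'$, we have $\Xi'\ge2$ on this interval. Also $\Xi(\tc)=a\varphi(\tc/a)$ is negative and $O(a-1)$. So for $a$ close to $1$, the function $\Xi$ has a unique zero $\tau_2=\tc+O(a-1)$ in the interval. There $\varphi(\tau_2/a)=o(a-1)$, which means $\tau_2=a\tc+o(a-1)$.

It follows that $f^{(a)}=f^{(\infty)}$ on $(\tc,\tau_2]$ and $f^{(a)}<f^{(\infty)}$ on $(\tau_2,\tc+\delta')$. Since $f^{(\infty)}$ is analytic at $\tau_2$, the function $f^{(a)}$ is not. Multiplying $\tau_2$ by $b$ gives the stated time. \qed

\section{Parity and the quantum speed limit}\label{sec:parity}

We prove Main result \ref{main4}. If $m=1$, choose $\eta$ so small that only the shortest domain is short, and choose $\varepsilon,\delta$ accordingly. The admissible elements of $\mathcal B$ are then the pairs $(k,k)$. For these,
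\[
\det[K]=(-\omega_{j,+}\omega_{j,-})^k\det\Big[\frac1{1+u_av_b}\Big]^2 ,
\]
so $s_{(k,k)}=(-1)^{nk}$. For real $t$ with $|\tau-\tc|\le\delta$, combine \eqref{eq:sum} with \eqref{eq:ratio} at $t_0=t$ to get
\begin{equation}\label{eq:single}
e^{pt^2}\mG(t)=\sum_{0\le k\le\varepsilon n/2}(-1)^{nk}W_{(k,k)}\big(1+O(k/n)\big)+O(e^{-cn})\max_kW_{(k,k)} .
\end{equation}

\subsubsection*{Even $n$}

All $W_{(k,k)}$ are positive. So the real part of \eqref{eq:single} is at least $\frac13\max_kW_{(k,k)}$, while its modulus is at most $C\max_kW_{(k,k)}$. By \eqref{eq:max} and \eqref{eq:ratio}, $f_n=p\tau^2-\Omega+O(n^{-2}\ln n)$ uniformly on $[\tc,\tc+\delta]$. Together with Main result \ref{main1}, this proves (i).

\subsubsection*{Odd $n$}

For the shortest domain, $\xi_\alpha^2V_\alpha''(\xi_\alpha)=\tau\varphi'(\tau)$ and $\xi_\alpha+1/\xi_\alpha=\varphi'(\tau)$. So \eqref{eq:Phi} gives
\[
w(t):=W_{(1,1)}(t)=\frac{e^{2n\varphi(\tau)}}{2\pi n\,\tau\,\varphi'(\tau)^3}\big(1+O(1/n)\big),\qquad
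W_{(k,k)}\le w^ke^{Ck^2}(k/n)^{k(k-1)} .
\]
As long as $w\le2$, the terms with $k\ge2$ add up to at most $\sum_{2\le k\le\varepsilon n}(Ck/n)^{k^2/2}=o(1)$. Hence $e^{pt^2}\mG=1-w+o(1)$ uniformly from $t=n\tc$, where $w=O(1/n)$, until $w$ reaches $2$.

For even $L$, conjugation by $\sigma^z$ on every second site maps $H$ to $-H$ and fixes $|\psi\rangle$ up to sign. So $\mG$ is real for even $L$, and by passing to the limit also for $L=\infty$. It has no zero for $t\le n\tc$. Its first zero therefore exists and satisfies $w=1+o(1)$. This forces $t-n\tc=O(\ln n)$, so that $n\varphi(\tau)=\lambda(t-n\tc)+o(1)$. Solving for $t$ proves (ii).

\subsubsection*{Half filling}

Let $p=1$, let $N_1=N_2$ be even, and let $t>0$. In Theorem \ref{thm:fred} we may take every $\omega_\alpha=i$, and $\mu_1=\mu_2=\mu$. Diagonalizing the two commuting involutions $+\leftrightarrow-$ and $1\leftrightarrow2$ gives
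\[
\det(1+K)=\prod_\pm\det(1+iK_\pm)\det(1-iK_\pm),\qquad K_\pm(u,v)=\frac1{u+v}\pm\frac1{1+uv}.
\]
We have
\[
K_\pm(u,v)=\int_0^\infty\vartheta^\pm_u(x)\vartheta^\pm_v(x)\,\dd x,\qquad \vartheta^\pm_u(x)=\frac{e^{-ux}\pm u^{-1}e^{-x/u}}{\sqrt2},
\]
and $\vartheta_u^\pm$ is bounded in $L^2(\mathbb R_+)$ for $u\in\Lambda$. So $K_\pm$ has the same Fredholm determinants as the trace class operator $\mathsf H_\pm$ with kernel $\int\vartheta^\pm_u(x)\vartheta^\pm_u(x')\,\dd\mu(u)$. This kernel is symmetric, and it is real because $u\mapsto\bar u$ conjugates $\mu$. Thus $\mathsf H_\pm$ is self-adjoint, and
\[
\mG(t)=e^{-t^2}\det(1+\mathsf H_+^2)\det(1+\mathsf H_-^2)\ge e^{-t^2}.
\]
Since $\mG(-t)=\overline{\mG(t)}$, this proves (iii). \qed

\section{Discussion}

Each wall contributes a factor $e^{-t^2/2}$ to the amplitude until $t$ reaches $\tc$ times the distance between the closest walls. At that time the Coulomb gas species of every shortest domain become macroscopically occupied, and each such domain adds the same logarithmic singularity. For a single block, the two arcs of the ring become critical together at half filling, and one after the other close to it.

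The analysis requires the occupation numbers to be a small fraction of $n$, which is why it covers only a short interval of rescaled time past the transition. It remains open whether the free energy exists at all times at finite density, and whether the second transition persists far from half filling. It would also be interesting to know whether the shortest domain still sets the critical time in the interacting XXZ chain.

\end{document}
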